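# Accelerated Step Search under the Norm Condition: A Square-Root Lower Bound for Randomized Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated stochastic step search reaches accuracy $\epsilon$ in $O(1/\sqrt\epsilon)$ expected iterations when the gradient error satisfies a norm condition and also decays at a prescribed rate. We ask what any method can achieve under the norm condition alone. Let $\kappa_g\in(0,1)$ be the relative tolerance and let $T=LR^2/\epsilon$ be large. We prove that, in sufficiently high dimension, every randomized method for smooth convex minimization needs
$$c\,T^{\,1/2+c\sqrt{\kappa_g}/\log^2(2/\kappa_g)}$$
gradient estimates in expectation, where $c>0$ is an absolute constant. This holds even if the norm condition never fails and any dimension-independent number of exact function values is free. The best earlier lower bound has exponent $1/2+\Theta(\kappa_g)$ and concerns linear-span methods on quadratics. It follows that, for small $\kappa_g$, convex functions are polynomially harder than quadratics even with randomization and function values. The accelerated rate also requires $\kappa_g=O((\log\log T)^4/\log^2T)$. We do not prove a matching upper bound.

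## 1. Introduction

We study the problem $\min_{x\in\mathbb R^q}f(x)$ when the gradient is available only through an estimate with bounded relative error. The starting point is the origin.

**Assumption 1** *The function $f$ is convex and $L$-smooth, and it has a minimizer $x^*$ with $\|x^*\|\le R$.*

Write $f_*=f(x^*)$ and $T=LR^2/\epsilon$. With exact gradients, the dimension-free complexity of reaching $f(x)-f_*\le\epsilon$ is $\Theta(\sqrt T)$.

Step search methods use function values to decide whether to accept a step. Without momentum, they keep their deterministic complexity when the estimates are relatively accurate with a fixed probability [3, 4]. The paper [1] and its composite extension [2] add momentum through the full backtracking scheme of [5] and obtain $O(1/\sqrt\epsilon)$ expected iterations. For this they also require the gradient error to decay on a schedule, as in [6]. The later method of [7] allows persistent errors, with error-dependent restrictions on the attainable accuracy.

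This raises a basic question. How much acceleration can an adaptive stochastic method obtain from relative accuracy alone?

Improving on [8], the papers [9, 10] show that full acceleration survives for $\kappa_g=O(T^{-1/4})$, with $T$ read as the condition number in the strongly convex case. For convex functions and $\kappa_g\le1/3$, the bound in [10] is $O(\sqrt T+\kappa_g^2T)$.

The closest work to ours is the lower bound of Vasin and Gasnikov [11]. They prove that methods whose iterates stay in the span of the gradient estimates need $\Omega(T^{\pi/(2\pi-2\arcsin\kappa_g)})$ calls. Their hard functions are quadratic, and they exclude acceleration when $\kappa_g\log T\to\infty$. They leave open whether their bound is sharp.

**Contributions.** For small $\kappa_g$, we raise the excess over $1/2$ in the exponent from order $\kappa_g$ to order $\sqrt{\kappa_g}$, up to logarithms (Theorem 5). The bound covers randomized methods, arbitrary query points and exact function values. It also holds in the strongly convex setting. An elementary upper bound for quadratics shows that no quadratic example can give this exponent. Thus the classical equivalence between the complexities of quadratic and smooth convex minimization fails under the norm condition, even for randomized methods.

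We use three standard tools: maxima of shifted affine functions [12], their smoothing [13], and random rotations [14, 15]. We also measure time by the sum of the square roots of the step sizes. This quantity governs upper bounds for fully adaptive acceleration in [16], [5] and [1, Lemma 14], and here it lets us nest lower bounds. The new ingredient is the amplification step, Lemma 3.

## 2. Function oracles

We use the oracles of [1] in their most reliable form.

**(i) First-order oracle.** At $x$ it returns $g(x)$, where $g$ is a fixed Borel map satisfying the norm condition
$$\|g(x)-\nabla f(x)\|\le\kappa_g\|\nabla f(x)\|\qquad\text{for all }x.\tag{1}$$

**(ii) Zeroth-order oracle.** At $x$ it returns $f(x)$ exactly.

In the terminology of [1], every iteration is true. A lower bound for these oracles therefore applies to models that also permit failures or noisy values.

## 3. Algorithm Framework

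A *method* chooses each query point, and the oracle to call, as a measurable function of its earlier answers and a random seed. It may know all problem parameters. An output counts as a zeroth-order query.

**Assumption 2** *The method makes at most $Q$ consecutive zeroth-order calls. The number $Q$ is arbitrary, but it is fixed before the dimension.*

This permits line and subspace searches with any prescribed evaluation budget. Algorithm 1 of [1] has $Q=2$.

**Hitting time.** Let $N_\epsilon$ be the number of first-order calls made before the first query at a point with $f(x)-f_*\le\epsilon$. Set $N_\epsilon=\infty$ if there is no such query.

We will reduce a general method to a sequence of proximal steps that can move only the coordinates it has seen. Fix $\kappa\in(0,1)$ and an integer $N\ge1$. For a set $H$ of coordinates, $u_H$ denotes $u$ with all other coordinates set to zero.

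**Definition 1 (Instance and run)** *An instance consists of a convex, coordinatewise nondecreasing function $\varphi:\mathbb R^p\to\mathbb R$ with $\varphi(0)\le0$, and a Borel map $x\mapsto H(x)\subseteq\{1,\dots,p\}$ specifying the hidden coordinates.*

*A move is a triple $(x,u,\gamma)$ with $x\le0$, $u\in\partial\varphi(x)$ and $\gamma\in[0,1]$. It discovers coordinate $i$ if $\gamma u_i\ne0$ and $i\notin H(x)$.*

*A $\delta$-run is a sequence of at most $N$ moves such that $|x_{t,i}+\gamma_tu_{t,i}|\le\delta$ for every $i$ not discovered before move $t$. Its clock before move $t$ is $\sum_{r<t}\sqrt{\gamma_r}$.*

*The instance has type $(n,d,\rho)$ if the following hold.*

- *(a) Some $\xi\ge0$ with $\|\xi\|^2\le\rho$ satisfies $\langle u,\xi\rangle\ge1$ for every subgradient $u$ of $\varphi$.*
- *(b) For all $x$ and $u\in\partial\varphi(x)$, we have $\|u_{H(x)}\|^2\le\kappa^2\big(\|u\|^2-\frac1{2\rho}\big)$.*
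- *(c) For some $\delta>0$, every $\delta$-run satisfies $\varphi(x_t)\ge-d$ whenever its clock before move $t$ is below $n$.*

Property (a) gives a direction of descent, (b) allows the oracle to omit the hidden coordinates, and (c) says that descending by $d$ takes time $n$. All three remain true if $\rho$ is increased.

## 4. Analysis

Throughout, $c$ and $C$ denote positive absolute constants.

### 4.1. Construction of Hard Instances

The first lemma provides instances with the classical relation $n\asymp\sqrt{d\rho}$.

**Lemma 2** *There is an instance of type $(1,4,4)$. An instance of type $(n,d,\rho)$ yields instances of the following types:*

- *(scaling) $(n,\lambda^2d,\rho/\lambda^2)$, for every $\lambda>0$;*
- *(chaining) $(Mn,D,2M^2d\rho/D)$, for every integer $M\ge1$ and every $D>0$.*

The next lemma doubles the ratio $n/\sqrt{d\rho}$.

**Lemma 3 (Amplification)** *There is an absolute constant $\kappa_0>0$ with the following property. Let $\kappa\le\kappa_0$ be a power of $1/4$. There is $G\ge2$, depending only on $\kappa$, with*
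$$\log G\le C\kappa^{-1/2}\log^2(1/\kappa),$$
*such that every instance of type $(n,d,\rho)$ with $n\ge1$ and $d\rho\ge1$ yields one of type $(2Gn,d',\rho')$ with $d'\rho'=G^2d\rho$.*

The idea is to arrange many copies of the instance in a row and to carry the direction of descent on extra coordinates at $K$ length scales. A gradient component of relative size $\kappa/\sqrt\tau$ can be hidden unless the gradient is spread over about $\tau$ copies. At such points a *shield* takes its place, and the shield takes time to wear down. A strict concavity property limits the total rate at which shields are worn down. As a result, a method can keep only about $\kappa^{-1/2}$ scales exposed, and we gain by taking $K$ larger than this by a logarithmic factor.

### 4.2. Bound on the Expected Hitting Time

**Lemma 4 (From instances to methods)** *Suppose there is an instance of type $(n,d,\rho)$ with $d\rho\ge1$ and $N\ge n+1$. Let $\kappa_g\ge2\kappa$, let $T\ge18d\rho$, and fix $Q$. In every sufficiently large dimension, each method satisfying Assumption 2 admits a pair $(f,g)$ with these properties:*

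- *$f$ satisfies Assumption 1 and is $(L/T)$-strongly convex, and $g$ satisfies (1).*
- *With probability at least $9/10$, every query $y$ preceded by fewer than $n$ first-order calls satisfies*
$$f(y)-f_*>\max\Big\{\epsilon,\ \tfrac12\big(f(0)-f_*\big)\Big\}.$$

Iterating Lemma 3 and applying Lemma 4 gives the main result.

**Theorem 5** *Let $\kappa_g\in(0,1)$, let $T\ge576$, and fix $Q$. In every sufficiently large dimension, for every method satisfying Assumption 2, there are $f$ satisfying Assumption 1 and $g$ satisfying (1) such that*
$$\mathbb P\Big(N_\epsilon\ge c\,T^{\,1/2+c\sqrt{\kappa_g}/\log^2(2/\kappa_g)}\Big)\ge\frac9{10}.\tag{2}$$
*Hence $\mathbb E[N_\epsilon]$ obeys a lower bound of the same order. The function can be taken $(L/T)$-strongly convex, and (2) also holds for the number of first-order calls needed to halve the initial gap.*

For comparison, quadratics lose only $O(\kappa_g)$ in the exponent.

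**Proposition 6** *Let $0<\kappa_g\le1/4$ and $T\ge2$. For quadratic $f$ satisfying Assumption 1, a deterministic method finds an $\epsilon$-accurate point under (1) with $O\big(T^{1/2+2\kappa_g}\log(T/\kappa_g)\big)$ first-order calls.*

**Corollary 7** *Consider dimension-free guarantees for randomized methods under Assumption 2.*

1. *For every sufficiently small fixed $\kappa_g>0$, the worst-case expected complexity on smooth convex functions exceeds that on convex quadratics by a positive power of $T$, as $T\to\infty$.*
2. *If tolerances $\kappa_g(T)$ permit $\mathbb E[N_\epsilon]=O(\sqrt T)$ under Assumption 1 and (1), then $\kappa_g(T)=O\big((\log\log T)^4/\log^2T\big)$.*

**Remark 1 (Discussion and Future Work)** The decay assumption on the gradient error in [1] cannot simply be dropped by changing the acceptance test, computing better function values or randomizing. Even a tolerance of $(\log T)^{-3/2}$, which the bound of [11] does not exclude, is too large.

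Our constants are not optimized, and the exponent improves on [11] only for small $\kappa_g$. We do not claim that the square root is the final order. The exact exponent and the smallest dimension in which (2) holds are not determined here.

## References

[1] The workshop paper introducing the Stochastic FISTA Step Search Algorithm for smooth convex problems, a precursor of [2].

[2] L. M. Nguyen, K. Scheinberg, T. H. Tran. Stochastic ISTA/FISTA adaptive step search algorithms for convex composite optimization. arXiv:2402.15646.

[3] C. Cartis, K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Program.*, 2018.

[4] C. Paquette, K. Scheinberg. A stochastic line search method with expected complexity analysis. *SIAM J. Optim.*, 2020.

[5] K. Scheinberg, D. Goldfarb, X. Bai. Fast first-order methods for composite convex optimization with backtracking. *Found. Comput. Math.*, 2014.

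[6] M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.

[7] S. Zhang, S. Liao, C. Han, T. Guo. Safeguarded accelerated adaptive search under unreliable gradient oracles. arXiv:2604.15526.

[8] N. Kornilov et al. Intermediate gradient methods with relative inexactness. arXiv:2310.00506.

[9] A. Vasin, A. Tyurin, A. Gasnikov. Adaptive first-order methods with composite gradient error. arXiv:2610.24863.

[10] A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872.

[11] A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643.

[12] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

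[14] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[15] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[16] O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 1992.

[17] J.-B. Hiriart-Urruty, C. Lemaréchal. *Convex Analysis and Minimization Algorithms I*. Springer, 1993.

[18] H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[19] O. Gannot. A frequency-domain analysis of inexact gradient methods. *Math. Program.*, 2022.

## Appendix A. Detailed Proofs for the Hard Instances

We combine instances on disjoint groups of coordinates, and each component keeps its own hidden set. On a component, a subgradient of the combined function will have the form $\alpha\tilde u$, where $\tilde u$ is a subgradient of the component and $\alpha\in[0,1]$ is its *weight*.

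A $\delta$-run of the combined instance then induces a $\delta$-run of each component, with steps $\gamma_t\alpha_t$. When $\alpha_t=0$, any subgradient may be used. We always take $\delta$ small enough for all components. Note that $\varphi(x)\le0$ whenever $x\le0$.

### A.1. Proof of Lemma 2

**The basic instance.** Let
$$\varphi(x)=\max_{1\le i\le4N}\Big(\sqrt N\,x_i-\frac{i-1}N\Big),\qquad H(x)=\emptyset.$$
Subgradients have the form $\sqrt Nw$, where $w$ is a probability vector on the maximizing indices. The vector $\xi=\mathbf 1/\sqrt N$ gives (a) with $\rho=4$. Then $\|u\|^2\ge1/4$, which gives (b).

Take $\delta=N^{-3/2}/4$. At a move, let $r$ be the largest previously discovered index, or $0$ if there is none. Suppose the largest index in the support of $w$ is $r+s$ with $s\ge1$. Comparing pieces $r+l$ and $r+s$ gives
$$\gamma Nw_{r+l}\ge\frac{s-l-1/2}{N},\qquad1\le l<s.$$
Summing over $l$ yields $s\le1+N\sqrt{2\gamma}$.

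If the clock before move $t$ is below $1$, it is below $2$ afterwards. Every index discovered earlier or used at move $t$ is therefore at most $N+2\sqrt2N<4N$. So the last piece has value at least $-4$, which proves (c).

**Scaling.** Use $\lambda^2\varphi(x/\lambda)$ and $H(x/\lambda)$. Moves correspond through $(x,u,\gamma)\mapsto(\lambda x,\lambda u,\gamma)$.

**Chaining.** Consider $\max_{1\le k\le M}\{\varphi(x^k)-2(k-1)d\}$. The weights of the copies form a probability vector $w$. Concatenating the vectors $\xi$ gives (a) with $M\rho$, and (b) follows from $\|w\|^2\ge1/M$.

Let $k_t$ be the first copy whose clock is below $n$ before move $t$. If it exists, its term is at least $-(2k_t-1)d$, while all later terms are at most $-2k_td$. Hence later copies have weight zero.

Each move thus advances at most one clock that is still below $n$. By induction, $k_t$ exists while the total clock is below $Mn$. The type is $(Mn,2Md,M\rho)$, and scaling completes the proof. ∎

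### A.2. The construction for Lemma 3

By scaling, assume $d=1$ and $\rho\ge1$. We choose three absolute constants in this order: a small $\theta\in(0,1)$ in A.3, a large $A$ in A.6, and then $\kappa_0$. Put
$$\Lambda=\log(1/\kappa),\qquad K=\lceil A\Lambda/\sqrt\kappa\,\rceil,$$
$$\tau_j=\kappa^{-2j},\qquad P_j=\kappa^{-3/2}\tau_j\quad(1\le j\le K),\qquad m=P_K.$$
We take $\kappa_0$ so small that $K\le1/\kappa$, $\sqrt\kappa\le1/16$ and $\theta\tau_1\ge1$.

**Leaves and blocks.** Take $m$ copies $\varphi(x^1),\dots,\varphi(x^m)$, called *leaves*. A *block* is a pair $B=(j,b)$ with level $j\le K$ and center $b\in\{0,P_j,2P_j,\dots,m\}$. We write $\tau_B=\tau_j$ and $P_B=P_j$, and drop the subscript when the block is clear. Define
$$a_B(i)=\big(1-|i-b|/P\big)_+,\qquad I_B=\{l:\ b-P\le l<b+P\}.$$
At each level, the functions $a_B$ sum to one on the leaves.

For a probability vector $w\in\mathbb R^m$, let $a_B(w)=\sum_ia_B(i)w_i$ and $W_l=\sum_{i>l}w_i$. We use $W_1,\dots,W_{m-1}$ as coordinates on the simplex. Sums over $l$ run over $1\le l<m$.

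**Components of a block.** Set
$$D_B=\theta\tau,\qquad h_B^2=\frac{\kappa^2}{512\,\rho\,\tau}.$$
Each block has a scalar coordinate $s_B$ and two instances obtained by chaining:

- a *shield* $v_B$, of type $(\tau n/\kappa,\ D_B,\ \rho_{B,1})$ with $\rho_{B,1}=2\tau\rho/(\theta\kappa^2)$;
- a *reserve* $r_B$, of type $(5Pn,\ \sqrt\kappa P,\ \rho_{B,2})$ with $\rho_{B,2}=50\tau\rho/\kappa^2$.

Define the convex nondecreasing functions
$$\sigma_B=\max\{h_Bs_B,\ v_B-D_B,\ r_B-D_B\},$$
$$\sigma'_B=\max\{h_Bs_B,\ v_B+2D_B,\ r_B-D_B\}.$$
At every point they satisfy
$$0\le\sigma_B'-\sigma_B\le3D_B.\tag{3}$$

**Activating the shields.** Fix a smooth $\beta:\mathbb R\to[0,1]$ that vanishes outside $(1/8,1)$ and equals $1$ on $[1/4,1/2]$. Take it to be the square of a smooth function, so that $\beta'^2\le C\beta$. Fix also a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.

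For $\eta\in\{1,1/2,1/4,\dots,\kappa^2\}$, define
$$S^{\rm in}_{B,\eta}=\sum_{l\in I_B}\beta(W_l/\eta),\qquad S^{\rm out}_{B,\eta}=\sum_{l\notin I_B}\beta(W_l/\eta),$$
$$\chi_{B,\eta}=\chi\big(S^{\rm in}_{B,\eta}/\tau\big)\Big(1-\chi\big(2S^{\rm out}_{B,\eta}/\tau\big)\Big),$$
$$\Gamma_B(w)=\kappa^2+\sum_\eta2\eta\,\chi_{B,\eta}(w),\qquad\pi_B(w)=\min\{a_B(w),\Gamma_B(w)\}.$$

**The new function.** Let $\Omega(0)=0$ and $\Omega'(W)=4+\log(1+W/\kappa^2)$. Set
$$\Psi(x,w)=\sum_iw_i\varphi(x^i)-\sum_l\Omega(W_l)+\sum_B\Big[\big(a_B(w)-\pi_B(w)\big)\sigma_B+\pi_B(w)\sigma'_B\Big],$$
$$\Phi(x)=\max_w\Psi(x,w)-m.$$
The function $\Phi$ is finite, convex and nondecreasing. Also $\Phi(0)\le2\theta\sum_j\tau_j-m\le0$.

### A.3. Uniqueness of the maximizer

**Lemma 8** *For each $w$ and $\eta$, at most two blocks satisfy $S^{\rm in}_{B,\eta}>\tau/2$ and $S^{\rm out}_{B,\eta}<\tau/2$. Moreover, for a small absolute $\theta$, the following holds. If $0\le e_B\le3D_B$ and $E=\sum_Be_B\Gamma_B$, then*
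$$\Big|\frac{\partial E}{\partial W_l}\Big|\le\frac12,\qquad|\zeta^\top\nabla^2E\,\zeta|\le\frac12\sum_l\frac{\zeta_l^2}{W_l+\kappa^2}\quad\text{for all }\zeta.\tag{4}$$

**Proof** For a qualifying block of level $j$, the sum $\sum_l\beta(W_l/\eta)$ lies in $(\tau_j/2,3P_j)$. These intervals are disjoint for different $j$. At one level, two blocks with disjoint sets $I_B$ cannot both qualify, and any three blocks contain such a pair. This proves the first claim. For all other blocks, $\chi_{B,\eta}$ and its derivatives vanish at $w$.

Let $J_\eta=\{l:\eta/8<W_l<\eta\}$. For either sum $S\in\{S^{\rm in}_{B,\eta},S^{\rm out}_{B,\eta}\}$, all derivatives are supported on $J_\eta$, and
$$|\partial_lS|\le C/\eta,\qquad\|\nabla^2S\|\le C/\eta^2,\qquad\|\nabla S\|^2\le CS/\eta^2.$$
In the chain rule for $\chi_{B,\eta}$, each derivative of $S$ is multiplied by a derivative of $\chi$ that vanishes unless $S\le\tau$. Hence
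$$|\partial_l\chi_{B,\eta}|\le\frac C{\eta\tau},\qquad\|\nabla^2\chi_{B,\eta}\|\le\frac C{\eta^2\tau}.$$
Multiply these bounds by $2\eta e_B\le6\theta\eta\tau$ and sum. Each $\eta$ contributes at most two blocks. Each $l$ lies in at most three sets $J_\eta$, and $1/\eta\le2/(W_l+\kappa^2)$ on $J_\eta$. This gives (4) with $C\theta$ in place of $1/2$, and we choose $\theta$ accordingly. ∎

Write the bracket in $\Psi$ as $a_B\sigma_B+\pi_B(\sigma'_B-\sigma_B)$. For a set $\mathcal S$ of blocks, obtain $\Psi_{\mathcal S}$ by replacing $\pi_B$ with $\Gamma_B$ for $B\in\mathcal S$, and with $a_B$ otherwise. By (3), $\Psi=\min_{\mathcal S}\Psi_{\mathcal S}$.

Since $\Omega''(W)=1/(W+\kappa^2)$, Lemma 8 shows that each $\Psi_{\mathcal S}(x,\cdot)$ is strictly concave. So is their finite minimum. The maximizer $w(x)$ is therefore unique, and it is continuous in $x$.

For a jointly continuous family of finite convex functions over a compact index set, the subdifferential of the maximum is the convex hull of the subdifferentials of the active functions [17, Section VI.4.4]. Thus
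$$\partial\Phi(x)=\partial_x\Psi(x,w(x)).$$
In any subgradient, leaf $i$ has weight $w_i$. The functions $h_Bs_B$, $v_B$ and $r_B$ have weights $\alpha_{B,0},\alpha_{B,1},\alpha_{B,2}\ge0$ with sum $a_B(w)$. Over all blocks, these weights sum to $K$.

### A.4. Properties (a) and (b)

Let $\xi$ vanish on the leaves. On block $B$, let it equal $1/(Kh_B)$ at $s_B$, and $1/K$ times the vectors from (a) on the shield and the reserve. Then $\langle u,\xi\rangle\ge1$ for every subgradient. There are at most $2m/P_j$ blocks of level $j$, so
$$\|\xi\|^2\le\rho':=\frac1{K^2}\sum_B\big(h_B^{-2}+\rho_{B,1}+\rho_{B,2}\big)\le\frac{Cm\rho}{K\sqrt\kappa}.\tag{5}$$
This proves (a).

Let $k(x)$ be the largest index in the support of $w(x)$. Define $H(x)$ as the union of the components' hidden sets, together with each coordinate $s_B$ for which
$$a_B(k(x))>0\qquad\text{and}\qquad\sigma'_B>h_Bs_B.\tag{6}$$
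At most two blocks per level satisfy (6). For such a block, the term $h_Bs_B$ is inactive in $\sigma'_B$, so $\alpha_{B,0}\le a_B(w)-\pi_B(w)$.

We claim that for each such block there is an interval $E_B$ of at most $\tau_B$ leaves with
$$a_B(w)-\pi_B(w)\le8\sum_{i\in E_B}w_i.\tag{7}$$

Let $\omega=\sum_{i>b-P}w_i$, so that $a_B(w)\le\omega$. If $\omega\le\kappa^2$, the left side of (7) is zero. Otherwise choose the dyadic $\eta$ with $\eta\le\omega<2\eta$. To the left of $I_B$ we have $W_l\ge\eta$. To its right we have $W_l=0$, by (6). Hence $S^{\rm out}_{B,\eta}=0$. There are two cases.

- If $S^{\rm in}_{B,\eta}\ge\tau$, then $\Gamma_B\ge2\eta>\omega$, and again the left side of (7) is zero.
- Otherwise, fewer than $\tau$ indices have $W_l\in[\eta/4,\eta/2]$. The sequence $W_l$ is nonincreasing, with $W_0=1$ and $W_m=0$. So it falls from above $\eta/2$ to below $\eta/4$ across at most $\tau$ leaves. These leaves carry mass greater than $\eta/4>\omega/8$.

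This proves (7).

For blocks of levels $j$ and $j'$, the vectors $\mathbf 1_{E_B}/\sqrt{\tau_B}$ have inner product at most $\kappa^{|j-j'|}$. Their Gram matrix therefore has row sums at most $4$. It follows that
$$\sum_{B:\,s_B\in H(x)}h_B^2\alpha_{B,0}^2\le\frac{\kappa^2}{512\rho}\cdot64\cdot4\|w\|^2=\frac{\kappa^2\|w\|^2}{2\rho}.\tag{8}$$

Now add (8) to property (b) for every component, multiplied by its squared weight. The slack from the leaves is $\kappa^2\|w\|^2/(2\rho)$, which cancels (8). We obtain
$$\|u_{H(x)}\|^2\le\kappa^2\bigg(\|u\|^2-\frac12\sum_B\Big(h_B^2\alpha_{B,0}^2+\frac{\alpha_{B,1}^2}{\rho_{B,1}}+\frac{\alpha_{B,2}^2}{\rho_{B,2}}\Big)\bigg).$$
The weights sum to $K$. By Cauchy–Schwarz and the definition of $\rho'$, the sum over $B$ is at least $1/\rho'$. This proves (b).

### A.5. Property (c)

Take $\delta\le\min_Bh_B$, and consider a $\delta$-run while its clock is below $mn/50$. We introduce some bookkeeping, which does not alter $\Phi$ or $H$.

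- The *front* $k_t$ is the first leaf that is neither spent nor bad before move $t$.
- A leaf becomes *spent* once the moves at which it was the front have added at least $n$ to the clock.
- A block is *current* if $|k_t-b|<P$, and *past* if $k_t\ge b+P$.
- A block becomes permanently *exposed* if the clock of its shield reaches $\tau n/\kappa$ at a move at which the block is current.
- A leaf $i$ is *bad* if $a_B(i)>0$ for at least $1/(2\sqrt\kappa)$ exposed blocks.

The front never moves backward. We prove the following by induction on $t$:

1. The front $k_t$ exists, and $w(x_t)$ is supported on $\{1,\dots,k_t\}$.
2. If $B$ is neither past nor exposed before move $t$, then $\alpha_{B,1}\le\Gamma_B$ at this move, and $s_B$ is still undiscovered after it.

**The front exists.** At any earlier move there are at most $2K$ current blocks. Lemma 8 gives
$$\sum_{B\ \rm current}\sqrt{\Gamma_B}\le2K\kappa+2\sum_\eta\sqrt{2\eta}\le12.$$
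By claim 1, a shield has weight zero until its block is current. Writing $\mathcal T$ for the clock before move $t$, claim 2 therefore implies
$$\sum_{B\ \rm exposed}\frac{\tau_Bn}{\kappa}\le12\,\mathcal T.$$
Each block covers at most $2P_B$ leaves. So the number of bad leaves is at most
$$2\sqrt\kappa\sum_{B\ \rm exposed}2P_B=4\sum_{B\ \rm exposed}\frac{\tau_B}\kappa\le\frac{48\,\mathcal T}n.$$
At most $\mathcal T/n$ leaves are spent. Since $49\mathcal T/n<m$, the front $k=k_t$ exists.

**Blocks that are neither past nor exposed.** Here $s_B$ is undiscovered, and the corresponding subgradient coordinate is at most $h_B$. The definition of a run gives $-2h_B\le s_B\le0$, so $h_Bs_B\ge-\kappa^2$. The other two terms of $\sigma_B$ are at most $-D_B\le-1$. Property (c) for the shield gives $v_B\ge-D_B$. Consequently,
$$\sigma_B=h_Bs_B\in[-\kappa^2,0],\qquad\sigma'_B\ge D_B>h_Bs_B.\tag{9}$$
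The shield is inactive in $\sigma_B$, so $\alpha_{B,1}\le\pi_B\le\Gamma_B$.

**Exposed blocks that are not past.** These blocks are current. There are fewer than $1/(2\sqrt\kappa)$ of them, because $k$ is not bad. Each leaf is the front for clock time less than $n+1\le2n$, so the clock of the reserve is below $4Pn$. Property (c) for the reserve gives
$$-2\sqrt\kappa P\le-\sqrt\kappa P-D_B\le\sigma_B\le0.\tag{10}$$

**No weight lies beyond the front.** Fix $l\ge k$. The derivative
$$\frac{\partial a_B(w)}{\partial W_l}=a_B(l+1)-a_B(l)$$
has size at most $1/P_B$. It is nonzero for at most two blocks per level, and none of these is past.

For any $\mathcal S$ and any $w$, differentiate the block terms of $\Psi_{\mathcal S}(x_t,w)$ with respect to $W_l$. By (10), (9), (3) and (4), in that order, the result has absolute value at most
$$1+2K\kappa^2+6K\theta\kappa^{3/2}+\tfrac12\le2.$$

The clock of leaf $k$ is below $n$, so $\varphi(x_t^k)\ge-1$. Every leaf has value at most $0$, and $\Omega'\ge4$. Moving mass from a leaf $i>k$ to leaf $k$ therefore increases every $\Psi_{\mathcal S}$ at rate at least
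$$-1+(i-k)(4-2)>0.$$
It also increases their minimum. Hence the maximizer has no mass beyond $k$, which proves claim 1.

**Unexposed coordinates stay hidden.** Let $B$ be neither past nor exposed, and suppose $\alpha_{B,0}>0$. Then $a_B(w)>0$, so
$$b-P<k(x_t)\le k<b+P.$$
Together with (9), this gives (6). Thus $s_B\in H(x_t)$, which completes claim 2.

**The function value.** Evaluate $\Psi$ at the probability vector concentrated on leaf $k$. By (3), (9) and (10),
$$\Phi(x_t)\ge-1-m\,\Omega(1)-2\sqrt\kappa\sum_jP_j-m\ge-C\Lambda m.$$
This proves (c) with $n'=mn/50$ and $d'=C\Lambda m$.

### A.6. Proof of Lemma 3

By (5),
$$d'\rho'\le\frac{C\Lambda}{K\sqrt\kappa}\,m^2\rho\le\frac CA\,m^2\rho,$$
where $C$ does not depend on $A$. Choose $A$ so that the right side is at most $(m/100)^2\rho$, and increase $\rho'$ until equality holds.

With $G=m/100$, we have $n'=2Gn$ and $d'\rho'=G^2d\rho$. Finally,
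$$\log G\le(2K+2)\Lambda\le C\Lambda^2/\sqrt\kappa.\qquad∎$$

## Appendix B. Detailed Proofs for the Complexity Bounds

### B.1. Proof of Lemma 4

**The objective.** Write $x=(x',x'')\in\mathbb R^p\times\mathbb R^{q-p}$, and identify $\mathbb R^p$ with the first factor. With $\delta$ from (c), put
$$R_0=3d\sqrt\rho,\qquad\mu=\frac d{R_0^2}=\frac1{9d\rho},\qquad z(x)=x'-\frac\delta2\mathbf 1,$$
$$F(y)=\min_{z(x)\le0,\ \|x\|\le R_0}\Big\{\varphi(z(x))+\frac12\|x-y\|^2\Big\}+\frac\mu2\|y\|^2.$$
The first term is a Moreau envelope, so $F$ is $2$-smooth and $\mu$-strongly convex. If $x=x(y)$ is the inner minimizer, then $\nabla F(y)=(1+\mu)y-x$. In particular, the minimizer of $F$ has norm at most $R_0$.

Property (a) and convexity give $\varphi(-3d\xi)\le-3d$. Therefore
$$F(0)\le0,\qquad F_*\le F(-3d\xi)\le-5d/2.\tag{11}$$

**The oracle.** The point $x=0$ is strictly feasible. So, with $z=z(x(y))$, there are $u\in\partial\varphi(z)$, $\nu\in\mathbb R^p_+$ and $\lambda\ge0$ such that
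$$y-x=u+\nu+\lambda x,\qquad\nu_iz_i=0\ \text{ for all }i,\qquad\lambda(R_0-\|x\|)=0.$$
Select the triple $(u,\nu,\lambda)$ of least norm, which is a Borel choice. With $\gamma=1/(1+\lambda)$,
$$x=\gamma y-\gamma(u+\nu),\qquad\nabla F(y)=(1+\mu-\gamma)y+\gamma(u+\nu).\tag{12}$$
Let $g_0(y)=\nabla F(y)-\gamma u_{H(z)}$ if this vector satisfies (1), and let $g_0(y)=\nabla F(y)$ otherwise. Then (1) holds everywhere.

The first case applies whenever $\varphi(z)\ge-d$. To see this, put $e=u+\nu$. Since $u,\nu\ge0$, we have $\|e\|\ge\|u\|\ge1/\sqrt\rho$, and
$$\langle e,x\rangle\ge\langle u,z\rangle\ge\varphi(z)-\varphi(0)\ge-d.$$
Also $\nabla F(y)=(1+\mu)e+\big((1+\mu)\lambda+\mu\big)x$. There are two cases.

- If $\lambda=0$, then $\|\nabla F(y)\|\ge\|e\|-\mu R_0\ge2\|e\|/3$.
- If $\lambda>0$, then $\|x\|=R_0$, so the cosine of the angle between $e$ and $x$ is at least $-1/3$. Hence $\|\nabla F(y)\|\ge\sqrt8\,\|e\|/3$.

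In both cases, (b) gives $\|\gamma u_{H(z)}\|\le\kappa\|u\|\le2\kappa\|\nabla F(y)\|$.

**A random rotation.** Let $U$ be a Haar-distributed orthogonal matrix, independent of the method's seed. Set $f(y)=F(U^\top y)$ and $g(y)=Ug_0(U^\top y)$.

By (12), $g_0(\hat y)$ equals $(1+\mu-\gamma)\hat y$ plus a vector in $\mathbb R^p$. After each query $y_t$, disclose $\hat y_t=U^\top y_t$. After each first-order query, also disclose the column $Ue_i$ for every $i$ in the support of that vector. These disclosures determine all oracle answers. By Assumption 2, it suffices to consider the first $M=(Q+1)N$ queries.

Let $V_{t-1}$ be the span of the earlier queries and disclosed columns. Let $b_t$ be the normalized component of $y_t$ orthogonal to $V_{t-1}$, or zero if that component vanishes.

Each disclosure is a value of $U$ or $U^\top$ at a vector determined by the seed and earlier disclosures. Conditionally on these, $U^\top$ is therefore a uniform isometry from $V_{t-1}^\perp$ onto $(U^\top V_{t-1})^\perp$. It follows that
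$$\mathbb E\sum_{t\le M}\|(U^\top b_t)'\|^2\le\frac{Mp}{q-M-p}.$$
Put $\varepsilon_0=\min\{1/2,\ \delta/(8R_0)\}$. For large $q$, Markov's inequality shows that the sum is at most $\varepsilon_0^2$ with probability at least $9/10$. We work on this event.

Each $y_t$ is a combination of previously disclosed columns plus a vector $v$ in the span of $b_1,\dots,b_t$. The nonzero $b_r$ are orthonormal, so $\|(U^\top v)'\|\le\varepsilon_0\|v\|$. Hence $\|\hat y_t''\|\ge\|v\|/2$. For an undisclosed index $i\le p$, equation (12) now gives
$$\gamma_t|\hat y_{t,i}|\le2\varepsilon_0\gamma_t\|\hat y_t''\|=2\varepsilon_0\|x_t''\|\le\delta/4.$$
Since $z_{t,i}=\gamma_t\hat y_{t,i}-\delta/2-\gamma_t(u_{t,i}+\nu_{t,i})$, we conclude that
$$z_{t,i}<0,\qquad\nu_{t,i}=0,\qquad|z_{t,i}+\gamma_tu_{t,i}|\le\delta.\tag{13}$$

**The induced run.** We show by induction that the triples $(z_t,u_t,\gamma_t)$ from first-order calls form a $\delta$-run whose discovered coordinates include all disclosed indices.

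Consider any query preceded by fewer than $n$ first-order calls. By (13), appending its triple gives a $\delta$-run, and the clock before this move is below $n$. Thus $\varphi(z_t)\ge-d$ by (c). If the query is first-order, the oracle then omits $\gamma_t(u_t)_{H(z_t)}$. By (13), $\nu_t$ discloses no new index. This completes the induction.

Every such query has $f(y_t)\ge\varphi(z_t)\ge-d$. By (11), its gap exceeds both $d$ and half the initial gap. Averaging over $U$ gives a fixed rotation for which this holds with probability at least $9/10$ over the seed.

**Rescaling.** Replace $f(y)$ by $\frac{LR^2}{2R_0^2}f(R_0y/R)$, and rescale $g$ accordingly. Assumption 1 and (1) hold. The strong convexity modulus is $L/(18d\rho)\ge L/T$, and the gap $d$ becomes $LR^2/(18d\rho)\ge\epsilon$. ∎

### B.2. Proof of Theorem 5

Let $\kappa$ be the largest power of $1/4$ not exceeding $\min\{\kappa_0,\kappa_g/2\}$. With $G$ from Lemma 3, put
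$$Y=\sqrt{T/576},\qquad J=\lfloor\log_GY\rfloor,\qquad M_0=\lfloor Y/G^J\rfloor,\qquad n=M_0(2G)^J.$$
None of these depends on $N$, so we may set $N=\lceil n\rceil+1$.

Lemma 2 gives an instance of type $(M_0,8M_0,4M_0)$. Applying Lemma 3 a total of $J$ times gives type $(n,d,\rho)$ with
$$18d\rho=576M_0^2G^{2J}\le T.$$
Lemma 4 therefore applies. Finally,
$$n\ge\tfrac12\,Y\,2^J\ge\tfrac14\,Y^{1+\log2/\log G}\ge c\,T^{\,1/2+c\sqrt{\kappa_g}/\log^2(2/\kappa_g)}.\qquad∎$$

### B.3. Proof of Proposition 6

The argument combines a fractional-order integrator, an idea going back to Bode [18], with a small-gain estimate. Frequency-domain methods were applied to relative gradient errors in [19].

Normalize $L=1$ and write $\kappa=\kappa_g$. For an integer $n\ge2$, put $\alpha=2-4\kappa$ and $r=1-1/n$, and define
$$\mathcal G(z)=\frac{rz}{2(1-rz)^\alpha}=\sum_{k\ge1}\mathcal G_kz^k,\qquad x_k=-\sum_{j=0}^{k-1}\mathcal G_{k-j}\,g(x_j).$$

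Let $\lambda\in[0,1]$ and $\zeta=rz$ with $|\zeta|<1$. If $\operatorname{Re}\zeta\le0$, then $|\lambda\mathcal G|\le1/2$. Otherwise $\omega=|\arg\zeta|<\pi/2$, and the triangle with vertices $0,1,\zeta$ gives $|\arg(1-\zeta)|\le(\pi-\omega)/2$. Hence
$$|\arg\mathcal G|\le\omega+\alpha(\pi-\omega)/2\le\pi-\pi\kappa.$$
In both cases,
$$\Big|\frac{\lambda\mathcal G}{1+\lambda\mathcal G}\Big|\le\frac1{\sin\pi\kappa}\le\frac1{2\kappa}.$$

Let $u_k=\nabla f(x_k)$ and $e_k=g(x_k)-u_k$. On a Hessian eigenspace with eigenvalue $\lambda$, the generating series satisfy
$$u(z)=-\frac{S(z)}{1-z}\,x^*-\frac{\lambda\mathcal G}{1+\lambda\mathcal G}\,e(z),\qquad S=\frac\lambda{1+\lambda\mathcal G}.$$
Here $S(1)\le4n^{-\alpha}$. On the circle $|z|=r^{-1/2}$, we have
$$|\mathcal G(z)|\le Cn^\alpha,\qquad\Big|\frac{S(z)-S(1)}{1-z}\Big|\le\frac{Cn}\kappa.$$

Take $M=\lceil2n\log(n^3/\kappa)\rceil$. For a sequence $a$, put $\|a\|_*^2=\sum_{k=0}^Mr^{-k}\|a_k\|^2$. Let $Z^2=\sum_{k=0}^Mr^{-k}$, so that $Z\ge n^3/\kappa$. Coefficients up to $M$ depend only on $e_0,\dots,e_M$, so Parseval's identity on that circle gives
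$$\|u\|_*\le4n^{-\alpha}RZ+\frac{CnR}\kappa+\frac{\|e\|_*}{2\kappa}.$$
Since $\|e\|_*\le\kappa\|u\|_*$, we obtain $\|u\|_*\le Cn^{-\alpha}RZ$. The bound on $\mathcal G$ then gives $\|x\|_*\le CRZ$.

Let $\bar x=Z^{-2}\sum_{k=0}^Mr^{-k}x_k$. By convexity and Cauchy–Schwarz,
$$f(\bar x)-f_*\le Z^{-2}\|u\|_*\big(\|x\|_*+RZ\big)\le CR^2n^{-\alpha}.$$
Choose $n=\lceil(CT)^{1/\alpha}\rceil$ and note that $1/\alpha\le1/2+2\kappa$. ∎

### B.4. Proof of Corollary 7

For small $\kappa_g$, we have $c\sqrt{\kappa_g}/\log^2(2/\kappa_g)>2\kappa_g$. Theorem 5 and Proposition 6 then give the first claim.

For the second claim, the constants in Theorem 5 do not depend on $\kappa_g$. An $O(\sqrt T)$ guarantee therefore forces
$$\sqrt{\kappa_g}\,\log T=O\big(\log^2(2/\kappa_g)\big).$$
If $\kappa_g\le1/\log^2T$, there is nothing to prove. Otherwise $\log(2/\kappa_g)=O(\log\log T)$, and the stated bound follows. ∎
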